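# A Short Proof of the Memory and Mistake Bounds of the Projectron

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The Projectron of Orabona, Keshet and Caputo is a kernel Perceptron that saves memory by projecting its hypothesis onto the span of the stored instances. Its main guarantee has two parts: the support set stays finite, and the number of mistakes is bounded in terms of the hinge loss of a competitor. We give short, self-contained proofs of both parts, with the original assumptions and constants. Finiteness follows from one limit of kernel values. Both original mistake bounds follow from one application of the Cauchy-Schwarz inequality, because an accepted projection never lengthens the hypothesis and moves it by at most the threshold. The method also gives the bound for Projectron++.

## 1 Introduction

The kernel Perceptron stores every instance that it misclassifies, so on a noisy stream its memory grows forever. The *Projectron* [Orabona et al., 2008, 2009] stores a misclassified instance only if the instances already stored cannot reproduce the update to within a threshold $\eta$. We follow its presentation in [Idiap, 2009], which we call *the report*. The main result there is that the support set is finite (Theorem 1) while a Perceptron-like mistake bound survives (Theorems 2 and 3).

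The report proves finiteness as Engel et al. [2004] do, through Mercer's theorem, compactness of the feature image, and packing and covering numbers. Richard et al. [2009] and Koppel et al. [2019] use covering arguments for related storage rules. For the mistake bounds, the report first proves a two-part lemma on inner products with projected kernel functions. It then runs two separate arguments, one tracking the distance to the competitor and the other the inner product with it.

Our proofs use fewer tools, and their ideas have precedents. The limit in our finiteness proof is the one that Vazquez and Bect [2010, Proposition 8 and Lemma 9] use for the prediction variance in Bayesian optimization. Our mistake analysis adapts the argument of Novikoff [1962] in the form given by Mohri and Rostamizadeh [2013, Lemma 1], who bound the norm of the sum of the misclassified examples. Wang et al. [2012] and Koppel et al. [2019] treat compression as an error in a gradient step. Cherkaev et al. [2019] treat rounding similarly for a quantized Perceptron on separable data.

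This note provides (1) a proof of finiteness without Mercer's theorem or packing and covering numbers; (2) a single proof of both mistake bounds, which needs no lemma and no formula for the projected update; and (3) the bound for Projectron++ by the same method.

Section 2 fixes the notation. Section 3 recalls the algorithm and proves the main result. Section 4 treats Projectron++, and Section 5 compares the proofs with the original ones.

## 2 Problem Setting

Let $k:\mathcal X\times\mathcal X\to\mathbb R$ be a symmetric positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H$, so that $\langle f,k(\mathbf x,\cdot)\rangle=f(\mathbf x)$ for $f\in\mathcal H$. Examples $(\mathbf x_t,y_t)\in\mathcal X\times\{-1,+1\}$ arrive one at a time, and we write

$$v_t=y_t\,k(\mathbf x_t,\cdot).$$

On round $t$ the learner holds a hypothesis $f_{t-1}\in\mathcal H$ and predicts the sign of $f_{t-1}(\mathbf x_t)$, with ties broken arbitrarily. A mistake therefore implies $\langle f_{t-1},v_t\rangle\le0$. The cumulative hinge loss of a competitor $g\in\mathcal H$ over $T$ rounds is

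$$D_1=\sum_{t=1}^T\max\{0,\,1-\langle g,v_t\rangle\}.$$

## 3 The Projectron Algorithm

We recall the update rule and then prove the two parts of the guarantee.

### 3.1 Definition

The algorithm maintains a *support set* $\mathcal S_t$ and a hypothesis $f_t$ in the space $\mathcal H_t=\operatorname{span}\{k(\mathbf x,\cdot):\mathbf x\in\mathcal S_t\}$. Let $P_t$ be the orthogonal projection onto $\mathcal H_t$. Initially $\mathcal S_0=\emptyset$ and $f_0=0$.

A correct prediction changes nothing. After a mistake, the algorithm forms $f_t'=f_{t-1}+v_t$ and does one of two things:

- If $\|P_{t-1}f'_t-f'_t\|\le\eta$, it *projects*: $f_t=P_{t-1}f'_t$ and $\mathcal S_t=\mathcal S_{t-1}$.
- Otherwise it *stores*: $f_t=f'_t$ and $\mathcal S_t=\mathcal S_{t-1}\cup\{\mathbf x_t\}$.

### 3.2 Analysis

We begin with memory. The following is Theorem 1 of the report.

**Theorem 1** *Suppose that $\mathcal X$ is a compact subset of a Banach space, $k$ is continuous, and $\eta>0$. On every infinite sequence of examples, the Projectron stores only finitely many instances.*

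**Proof** If $\mathbf x_t$ is stored, then $f'_t$ is farther than $\eta$ from every element of $\mathcal H_{t-1}$. Taking the element $f_{t-1}+y_tk(\mathbf x,\cdot)$, for any $\mathbf x\in\mathcal S_{t-1}$, gives $\|k(\mathbf x_t,\cdot)-k(\mathbf x,\cdot)\|>\eta$. Thus instances $\mathbf x,\mathbf x'$ stored on different rounds satisfy

$$k(\mathbf x,\mathbf x)-2k(\mathbf x,\mathbf x')+k(\mathbf x',\mathbf x')>\eta^2. \tag{1}$$

An infinite sequence of stored instances would have a subsequence $(\mathbf z_n)$ converging in $\mathcal X$. By continuity, the left side of (1) at $(\mathbf z_n,\mathbf z_{n+1})$ would tend to $0$, a contradiction. ■

Inequality (1) also gives a bound independent of the sequence. Its left side is continuous and vanishes on the diagonal, so each point has an open neighborhood $U$ such that (1) fails throughout $U\times U$. Finitely many such sets cover $\mathcal X$, and each contains at most one stored instance.

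We turn to mistakes. Parts (a) and (b) below are Theorems 2 and 3 of the report. The report also allows equality in the conditions on $\|g\|$, but then the denominators vanish and the bounds are vacuous.

**Theorem 2** *Suppose that $\eta\ge0$ and $k(\mathbf x_t,\mathbf x_t)\le1$ for $t=1,\dots,T$. Let $M$ be the number of mistakes of the Projectron in these rounds, and let $g\in\mathcal H$.*

*(a) If $2\eta\|g\|<1$, then*
$$M\le\frac{\|g\|^2+2D_1}{1-2\eta\|g\|}.$$

*(b) If $\eta\|g\|<1$, then*
$$M\le\frac{\left(\|g\|+\sqrt{\|g\|^2+4D_1}\right)^2}{4\,(1-\eta\|g\|)^2}.$$

**Proof** Let $I$ be the set of mistake rounds and let $u=\sum_{t\in I}v_t$. For $t\in I$, the new hypothesis is either $f_{t-1}+v_t$ or an orthogonal projection of it at distance at most $\eta$. Since $\langle f_{t-1},v_t\rangle\le0$ and $\|v_t\|\le1$,

$$\|f_t\|^2\le\|f_{t-1}+v_t\|^2\le\|f_{t-1}\|^2+1,\qquad \|v_t-(f_t-f_{t-1})\|\le\eta. \tag{2}$$

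Summing over $I$ gives $\|f_T\|\le\sqrt M$ and $\|u-f_T\|\le\eta M$. By the definition of $D_1$ and the Cauchy-Schwarz inequality,

$$M-D_1\le\langle g,u\rangle\le\|g\|\left(\sqrt M+\eta M\right). \tag{3}$$

For (a), insert $\|g\|\sqrt M\le(\|g\|^2+M)/2$ into (3).

For (b), put $a=1-\eta\|g\|\in(0,1]$ and $s=a\sqrt M$. Multiplying (3) by $a$ gives $s^2\le\|g\|s+aD_1\le\|g\|s+D_1$, so $2s\le\|g\|+\sqrt{\|g\|^2+4D_1}$. ■

This completes the proof of the main result. The last step shows that $D_1$ in (b) may be replaced by $(1-\eta\|g\|)D_1$. Moreover, the algorithm enters only through (2). Theorem 2 therefore holds for any compression of $f'_t$, linear or not, that does not increase its norm and moves it by at most $\eta$.

## 4 The Projectron++ Algorithm

Projectron++ handles mistakes as above. In addition, on some set $E$ of rounds with a correct prediction but a small margin, it sets

$$f_t=f_{t-1}+\tau_tP_{t-1}v_t,\qquad 0<\tau_t\le1 .$$

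These rounds store nothing and keep $f_t$ in $\mathcal H_t$, so the proof of Theorem 1 applies unchanged. For $t\in E$ and $g\in\mathcal H$, define

$$\varepsilon_t=\|v_t-P_{t-1}v_t\|,\qquad \beta_t=\tau_t\Big(2-\tau_t\|P_{t-1}v_t\|^2-2\varepsilon_t\|g\|-2y_tf_{t-1}(\mathbf x_t)\Big).$$

This is Eq. (22) of the report with one misprint corrected. The factor $y_t$ is missing there, although the report's next step, which rewrites $\beta_t$ using the hinge loss, requires it. With this correction, the following contains Theorem 4 of the report.

**Theorem 3** *Suppose that $\eta\ge0$, $k(\mathbf x_t,\mathbf x_t)\le1$ for $t=1,\dots,T$, and $2\eta\|g\|<1$. For any choice of $E$ and of the steps $\tau_t\in(0,1]$, the number of mistakes of Projectron++ satisfies*

$$M\le\frac{\|g\|^2+2D_1-\sum_{t\in E}\beta_t}{1-2\eta\|g\|}.$$

**Proof** Let $I$ be the set of mistake rounds and let $u=\sum_{t\in I}v_t+\sum_{t\in E}\tau_tv_t$. On $I$ we still have (2). On $E$ we expand $\|f_t\|^2$, using $\langle f_{t-1},P_{t-1}v_t\rangle=y_tf_{t-1}(\mathbf x_t)$, which holds because $f_{t-1}\in\mathcal H_{t-1}$. Summing as before gives

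$$\|f_T\|^2\le M+\sum_{t\in E}\Big(2\tau_ty_tf_{t-1}(\mathbf x_t)+\tau_t^2\|P_{t-1}v_t\|^2\Big),\qquad \|u-f_T\|\le\eta M+\sum_{t\in E}\tau_t\varepsilon_t .$$

Since $0<\tau_t\le1$, the counterpart of (3) is

$$M+\sum_{t\in E}\tau_t-D_1\le\langle g,u\rangle\le\frac{\|g\|^2+\|f_T\|^2}{2}+\|g\|\,\|u-f_T\|.$$

Substituting the two estimates and doubling gives $(1-2\eta\|g\|)M+\sum_{t\in E}\beta_t\le\|g\|^2+2D_1$. ■

For $\eta>0$, the report chooses steps with $\tau_t\|P_{t-1}v_t\|^2\le2\big(1-y_tf_{t-1}(\mathbf x_t)\big)-\varepsilon_t/\eta$. As $2\|g\|<1/\eta$, this makes every $\beta_t$ nonnegative, so the bound is at least as good as Theorem 2(a).

## 5 Discussion

The table lists what each proof of the main result uses.

| Statement in the report | Original proof | Proof given here |
|---|---|---|
| Theorem 1 | Separation of stored instances, Mercer's theorem, a compact feature image, packing and covering numbers | Separation (1) and a convergent subsequence |
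| Theorem 3 | A formula for the projected update, both parts of the report's Lemma 1, recursions for $\lVert f_t\rVert^2$ and $\langle f_t,g\rangle$ | Inequalities (2), read from the update rule, and one use of Cauchy-Schwarz |
| Theorem 2 | The same lemma and a separate potential argument for $\lVert f_t-g\rVert^2$ | One line from (3) |

For the memory bound, the gain is the removal of machinery. The underlying reason is still that a compact set has no infinite separated subset, and we claim no new idea beyond applying the computation of Vazquez and Bect to this algorithm.

For the mistake bounds, the report's appendix also arrives at the outer inequality of (3). The simplification is to reach it by comparing the final hypothesis with the uncompressed sum $u$. The competitor then appears only at the end, no inner product with a projected function is evaluated, and the second potential argument becomes unnecessary.

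We have not treated the report's extensions to structured outputs and to ALMA$_2$.

## References

A. Cherkaev, W. Tai, J. Phillips, and V. Srikumar. Learning in practice: Reasoning about quantization. arXiv:1905.11478, 2019.

Y. Engel, S. Mannor, and R. Meir. The kernel recursive least-squares algorithm. *IEEE Transactions on Signal Processing*, 52(8):2275–2285, 2004.

Idiap Research Institute. Incremental learning with bounded memory growth. DIRAC Project 027787, Deliverable D4.12, 2009.

A. Koppel, G. Warnell, E. Stump, and A. Ribeiro. Parsimonious online learning with kernels via sparse projections in function space. *Journal of Machine Learning Research*, 20, 2019. arXiv:1612.04111.

M. Mohri and A. Rostamizadeh. Perceptron mistake bounds. arXiv:1305.0208, 2013.

A. B. J. Novikoff. On convergence proofs on perceptrons. In *Proceedings of the Symposium on the Mathematical Theory of Automata*, pages 615–622, 1962.

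F. Orabona, J. Keshet, and B. Caputo. The Projectron: A bounded kernel-based Perceptron. In *Proceedings of the 25th International Conference on Machine Learning*, 2008.

F. Orabona, J. Keshet, and B. Caputo. Bounded kernel-based online learning. *Journal of Machine Learning Research*, 10:2643–2666, 2009.

C. Richard, J. C. M. Bermudez, and P. Honeine. Online prediction of time series data with kernels. *IEEE Transactions on Signal Processing*, 57(3):1058–1067, 2009.

E. Vazquez and J. Bect. Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. *Journal of Statistical Planning and Inference*, 140(11):3088–3095, 2010. Statement numbers follow arXiv:0712.3744.

Z. Wang, K. Crammer, and S. Vucetic. Breaking the curse of kernelization: Budgeted stochastic gradient descent for large-scale SVM training. *Journal of Machine Learning Research*, 13:3103–3131, 2012.
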